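# Cuts and Conductances Determine the Worst Case of Total Variation Minimization for Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized total variation minimization (GTVMin) couples personalized models along the edges of a similarity graph. Jung bounded the deviation of the learnt parameters within a cluster in terms of the cluster's connectivity, its boundary, and a bound $R$ on the parameters learnt outside it. We determine how far this bound can be improved on each individual graph. For well-connected clusters, the worst-case deviation times the algebraic connectivity is, up to constants, a minimum cut when the local losses are arbitrary. It is an effective conductance when they are convex. The convex lower bound holds already for linear regression with two features. Without a bound $R$, we obtain an exact formula: the heterogeneity of the entire network can concentrate in one cluster. For noiseless regression with local condition numbers at most $\kappa$, the worst-case deviation has order $\sqrt\kappa$, $\kappa/\log\kappa$ or $\kappa$ when the clusters form a lattice of dimension one, two or at least three.

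**Index Terms:** federated learning, total variation, lower bounds, minimum cut, effective conductance

## I. Introduction

In federated learning (FL), many users train models without pooling their data. When their data distributions differ, each user may need a personalized model, although no user has enough data to train one alone. Generalized total variation minimization (GTVMin) addresses this by penalizing differences between the models of users who are adjacent in a similarity graph [1].

Jung [2] showed that GTVMin with the squared Euclidean penalty learns nearly constant parameters on a cluster with strong internal connectivity and a small boundary; see also [3, Prop. 6.1]. His bound allows arbitrary non-negative losses. It also involves a bound $R$ on the parameters *learnt outside* the cluster, and he notes that its value hinges on controlling $R$. This leaves open whether $R$ is needed, and what the correct dependence on it is.

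Other analyses work in different settings. For norm penalties and convex losses, sufficient conditions for cluster recovery appear in [1], [4]. For the squared penalty, [5] computes the asymptotic test error under Gaussian data on a fixed network. The influence of a distant perturbation is known to decay in well-conditioned network optimization problems [6], [7]. We are not aware of earlier lower bounds that match an improvement of [2] graph by graph.

**Contribution.** We replace the numerator of Jung's bound by the optimal value of a scalar problem on the similarity graph. This problem is a minimum cut for arbitrary losses and an effective conductance for convex losses. Our main contribution is a matching lower bound in both cases, for every connected graph around a well-connected cluster and every assignment of true parameters of norm at most $R/4$. We also find the exact worst case for linear regression when $R=\infty$, and the optimal dependence on the condition number on lattices of clusters.

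The cut upper bound applies the comparison argument of [2] to supersets of the cluster. The convex upper bound uses the classical Caccioppoli cutoff argument [8]. For the lower bounds we choose a solution first and then fit losses to it, as in performance estimation [9]. They exploit the known fact that, in two or more dimensions, the minimizer of a sum of convex functions can leave the convex hull of the individual minimizers [10].

**Outline.** Section II defines the worst-case deviation. Section III states three theorems, which are proved in Sections IV–VI.

## II. Problem Formulation

Section II-A describes the local losses. Section II-B introduces the graph quantities that appear in our bounds. Section II-C recalls GTVMin and the bound of [2].

### A. Clustered Federated Learning

Each user $i\in\mathcal V=\{1,\dots,n\}$ has parameters $w_i\in\mathbb R^d$ and a loss $L_i:\mathbb R^d\to[0,\infty]$. Norms without a subscript are Euclidean. We study one cluster $\mathcal C\subseteq\mathcal V$ with $|\mathcal C|\ge2$, and state the clustering assumption of [2] node by node.

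**Assumption 1.** There are true parameters $\overline w_i$ with $\|\overline w_i\|\le B$ and tolerances $\varepsilon_i\ge0$ such that $L_i(\overline w_i)\le\varepsilon_i$ for all $i\in\mathcal V$. On $\mathcal C$, the true parameters have a common value $\overline w^{(\mathcal C)}$.

We write $\varepsilon^{(\mathcal C)}=\sum_{i\in\mathcal C}\varepsilon_i$.

**Example.** Local linear regression uses least-squares losses $L_i(v)=\|y_i-X_iv\|^2$, where the normalization by the sample size is absorbed into $X_i$ and $y_i$. Noiseless labels correspond to $\varepsilon_i=0$.

### B. Similarity Graph

The users are the nodes of a connected undirected graph with edge set $\mathcal E$ and weights $A_{ij}>0$. We put $A_{ij}=0$ for non-edges. For a scalar or vector signal $z$ on $\mathcal V$, define
$$(\mathbf Lz)_i=\sum_jA_{ij}(z_i-z_j),\qquad \Gamma_i(z)=\sum_jA_{ij}\|z_i-z_j\|^2,\qquad \mathrm{TV}(z)=\tfrac12\sum_i\Gamma_i(z).$$
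Let $|\partial S|$ be the total weight of the edges leaving a set $S$. For $i\in\mathcal C$, let $b_i=\sum_{j\notin\mathcal C}A_{ij}$.

Let $\lambda$ be the second smallest Laplacian eigenvalue of the subgraph induced by $\mathcal C$. We assume $\lambda>0$. The deviation of $z$ from its cluster average satisfies
$$\mathrm{Dev}(z):=\sum_{i\in\mathcal C}\Big\|z_i-\frac1{|\mathcal C|}\sum_{j\in\mathcal C}z_j\Big\|^2\le\frac1\lambda\sum_{\{i,j\}\subseteq\mathcal C}A_{ij}\|z_i-z_j\|^2.\tag{1}$$

### C. Generalized Total Variation Minimization

For $\alpha>0$, GTVMin returns
$$\widehat w\in\operatorname*{argmin}_w\ \sum_iL_i(w_i)+\alpha\,\mathrm{TV}(w).\tag{2}$$
Theorem 1 of [2] states that if $\|\widehat w_i\|\le R$ for all $i\notin\mathcal C$, then
$$\mathrm{Dev}(\widehat w)\le J:=\frac1\lambda\Big[\frac{\varepsilon^{(\mathcal C)}}\alpha+2|\partial\mathcal C|\big(\|\overline w^{(\mathcal C)}\|^2+R^2\big)\Big].\tag{3}$$

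Fix the graph, $\mathcal C$, $\alpha$, and all $\overline w_i$ and $\varepsilon_i$. Let $W_{\rm all}(R)$ be the supremum of $\mathrm{Dev}(\widehat w)$ over all losses satisfying Assumption 1 and all solutions of (2) with $\|\widehat w_i\|\le R$ outside $\mathcal C$. Define $W_{\rm cvx}(R)$ and $W_{\rm ls}(R)$ in the same way for convex and least-squares losses. These are the best possible right-hand sides in (3) for the three classes, and $W_{\rm ls}\le W_{\rm cvx}\le W_{\rm all}$.

## III. Main Results

Deviation has two sources: noise, and edges between users with different true parameters. We measure both by the *mismatch*
$$\sigma_i=\varepsilon_i/\alpha+\Gamma_i(\overline w).$$
To describe how much of the mismatch can reach $\mathcal C$, define for $p\in\{1,2\}$
$$\Phi_p(R)=\min_{\substack{f\in[0,1]^{\mathcal V}\\ f=1\text{ on }\mathcal C}}\ \sum_i\sigma_if_i^p+R^2\sum_{\{i,j\}\in\mathcal E}A_{ij}|f_i-f_j|^p.\tag{4}$$
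Integrating over the level sets of $f$ gives
$$\Phi_1(R)=\min_{S\supseteq\mathcal C}F(S),\qquad F(S):=\sum_{i\in S}\sigma_i+R^2|\partial S|.\tag{5}$$
Give each edge the weight $R^2A_{ij}$, and join each node $i$ to a new ground node with weight $\sigma_i$. Then $\Phi_1$ is the minimum cut between $\mathcal C$ and the ground, and $\Phi_2$ is the effective conductance between them.

The lower bounds apply to clusters that are well connected in either of two senses.

**Assumption 2.** One of the following holds.

- (a) $|\partial\mathcal C|\le\lambda$ and $\varepsilon^{(\mathcal C)}\le\alpha\lambda R^2$. In this case set $K=1$.
- (b) For some $K\ge1$, every $i\in\mathcal C$ satisfies $\sum_jA_{ij}\le K\lambda$, $b_i\le\lambda$ and $\varepsilon_i\le\alpha\lambda R^2$.

Case (a) holds whenever $J\le R^2$. Case (b) covers cliques and expanders in which every node may have many boundary edges.

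**Theorem 1.** *Let $R>0$ and $R\ge4B$. Then*
$$W_{\rm all}(R)\le\frac{2\Phi_1(R)}\lambda,\qquad W_{\rm cvx}(R)\le\frac{8\Phi_2(R)}\lambda.\tag{6}$$
*If also $d\ge2$ and Assumption 2 holds, then for an absolute constant $c>0$,*
$$W_{\rm all}(R)\ge\frac{c\,\Phi_1(R)}{K\lambda},\qquad W_{\rm ls}(R)\ge\frac{c\,\Phi_2(R)}{K\lambda}.\tag{7}$$

*Proof.* See Section IV.

For $i\in\mathcal C$ we have $\Gamma_i(\overline w)\le4B^2b_i\le R^2b_i/4$. Taking $S=\mathcal C$ in (5) therefore gives
$$\Phi_2(R)\le\Phi_1(R)\le\varepsilon^{(\mathcal C)}/\alpha+\tfrac54R^2|\partial\mathcal C|\le\lambda J.\tag{8}$$
Thus (3) corresponds to one particular cut. For arbitrary losses, choosing a better cut is the only improvement possible beyond constants. Convexity replaces the cut by a conductance, and restricting further to least squares gains only a constant.

The instances behind (7) have a unique solution, whose norm is at most $R$ at *every* node. The lower bounds therefore persist if the constraint $\|w_i\|\le R$ is built into the losses, as suggested in [2].

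Our proof gives $c=2^{-30}$, which we have not optimized. For $R=\infty$ we obtain the exact value. Let $\lambda_*=\min\{\mathrm{TV}(x):x\in\mathbb R^{\mathcal V},\ \mathrm{Dev}(x)=1\}$. By (1), and by extending an eigenvector for $\lambda$ by zero, $\lambda\le\lambda_*\le\lambda+\max_{i\in\mathcal C}b_i$.

**Theorem 2.** *Let $d\ge2$, and suppose that the true parameters lie in an affine hyperplane, as happens when they take at most $d$ values. Then*
$$W_{\rm ls}(\infty)=\frac1{4\lambda_*}\Big[\mathrm{TV}(\overline w)+\frac1\alpha\sum_{i\in\mathcal V}\varepsilon_i\Big].\tag{9}$$

*Proof.* See Section V.

Theorem 2 does not need Assumption 2. Every noisy node and every edge between different true parameters contributes in full to (9), however far it is from $\mathcal C$. Hence $R$ in (3) cannot be replaced by any function of $B$ and a fixed neighborhood of the cluster.

The condition $d\ge2$ is necessary for convex losses. Suppose that $d=1$, the losses are convex, and all $\varepsilon_i=0$. Clipping a solution to $[-B,B]$ increases no loss and no absolute edge difference. By optimality it yields a solution with the same edge differences. Then (3) gives $\mathrm{Dev}(\widehat w)\le4B^2|\partial\mathcal C|/\lambda$, regardless of $R$.

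We next replace $R$ by a property of the data. Take the torus $(\mathbb Z/N\mathbb Z)^D$ with $N\ge4$ even. At each site place a clique on $k\ge\max\{3,2D\}$ nodes, one of which is called its hub. Join the hubs of adjacent sites, and give all edges weight one. Let $\overline w_i=\pm e_1$ according to the parity of the site, let all $\varepsilon_i=0$, and let $\mathcal C$ be one clique.

On this graph, let $U(\kappa)$ be the supremum of $\mathrm{Dev}(\widehat w)$ over the noiseless losses
$$L_i(v)=(v-\overline w_i)^TH_i(v-\overline w_i),\tag{10}$$
where each $H_i$ is symmetric positive definite with condition number at most $\kappa$.

**Theorem 3.** *Let $d\ge2$ and $\alpha>0$. For $\kappa\ge\kappa_0(k,D)$ and even $N\ge N_0(\kappa,D)$,*
$$U(\kappa)\asymp\frac1k\begin{cases}\sqrt\kappa,&D=1,\\ \kappa/\log\kappa,&D=2,\\ \kappa,&D\ge3,\end{cases}$$
*with implied constants depending only on $D$.*

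*Proof.* See Section VI.

The proof shows that $R=\sqrt\kappa$ is valid here, so (3) gives order $\kappa/k$ for every $D$. This is optimal for $D\ge3$ and too large by a factor of order $\sqrt\kappa$ on a ring. The ring also separates the two loss classes: for large $N$ it has $\Phi_1(R)\asymp R^2$ but $\Phi_2(R)\asymp R$.

All three theorems concern the worst case, with the data chosen after the graph and $\alpha$. They do not describe typical random data.

## IV. Proof of Theorem 1

For any parameter signal $w$ under consideration, write
$$u_i=w_i-\overline w_i,\qquad q_i=(\mathbf Lw)_i.$$
Dividing all parameters by $R$ and all loss values and tolerances by $R^2$ divides both $\mathrm{Dev}$ and $\Phi_p$ by $R^2$. We therefore assume $R=1$ and $B\le1/4$ throughout this section.

### A. Upper Bounds

Let $w=\widehat w$ and $S\supseteq\mathcal C$. Replacing $w_i$ by $\overline w_i$ on $S$ cannot decrease the objective. Since the losses are non-negative, (1) gives
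$$\lambda\,\mathrm{Dev}(w)\le\sum_{i\in S}\sigma_i+(1+B)^2|\partial S|\le2F(S).$$
This proves the first part of (6).

Now let the losses be convex and let $f$ be feasible in (4). For $0<\theta\le1$, convexity and non-negativity give
$$L_i(w_i-\theta f_i^2u_i)\le L_i(w_i)+\theta f_i^2\varepsilon_i.$$
Use the optimality of $w$, divide by $\theta$, and let $\theta\to0$. With $\epsilon_f=\sum_if_i^2\varepsilon_i/\alpha$, this yields
$$\sum_{\{i,j\}\in\mathcal E}A_{ij}\langle w_i-w_j,\ f_i^2u_i-f_j^2u_j\rangle\le\epsilon_f/2.\tag{11}$$
Orient each edge so that $f_i\ge f_j$, and expand
$$f_i^2u_i-f_j^2u_j=f_i^2(w_i-w_j)-f_i^2(\overline w_i-\overline w_j)+(f_i^2-f_j^2)u_j.$$
The last term vanishes if $j\in\mathcal C$. Otherwise $\|u_j\|\le5/4$, so its norm is at most $\frac52f_i(f_i-f_j)$.

Let $T=\sum A_{ij}f_i^2\|w_i-w_j\|^2$, summed over the oriented edges, and define $\overline T$ likewise for $\overline w$. By (11) and Cauchy–Schwarz,
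$$T\le\epsilon_f/2+\sqrt T\Big(\sqrt{\overline T}+\tfrac52\sqrt{\mathrm{TV}(f)}\Big).$$
Hence $T\le\epsilon_f+\frac{29}4\big(\overline T+\mathrm{TV}(f)\big)$. Since $\lambda\,\mathrm{Dev}(w)\le T$ and $\epsilon_f+\overline T\le\sum_i\sigma_if_i^2$, minimizing over $f$ proves the second part of (6).

### B. Two Lemmas

Fix $p\in\{1,2\}$, and write $\Phi=\Phi_p(1)$ and $c_0=2^{-22}$. We may assume $\Phi>0$. The first lemma supplies the pattern of deviation that we will create in $\mathcal C$.

**Lemma 1.** *Under Assumption 2, there is $x\in\mathbb R^{\mathcal V}$, supported on $\mathcal C$ and summing to zero, such that*
$$\|x\|^2=\frac{c_0\Phi}{K\lambda},\qquad \mathrm{TV}(x)\le2c_0\Phi,\qquad \|x\|_\infty^2\le\frac{4\lambda\|x\|^2}\Phi\le4c_0,\qquad \max_{i\in\mathcal C}\Gamma_i(x)\le16c_0\lambda.$$

*Proof.* In case (a), (8) gives $\Phi\le9\lambda/4$. Take an eigenvector for $\lambda$ with the stated norm and extend it by zero. Then $\mathrm{TV}(x)=\sum_{i\in\mathcal C}(\lambda+b_i)x_i^2\le2\lambda\|x\|^2$. The other claims follow from $\|x\|_\infty\le\|x\|$ and $\Gamma_i(x)\le\mathrm{TV}(x)$.

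In case (b), (8) gives $\Phi\le9\lambda|\mathcal C|/4$. Let $x$ have $\lfloor|\mathcal C|/2\rfloor$ positive and equally many negative entries, all of one magnitude. Then $\|x\|_\infty^2\le3\|x\|^2/(2|\mathcal C|)\le4\lambda\|x\|^2/\Phi$. The degree bound gives $\mathrm{TV}(x)\le2K\lambda\|x\|^2$, and $\Gamma_i(x)\le4K\lambda\|x\|_\infty^2$ for $i\in\mathcal C$. ∎

The second lemma turns one inequality per node into a regression instance.

**Lemma 2.** *Let $w$ be any parameter signal, with $d\ge2$.*

1. *If $\langle u_i,q_i\rangle<\varepsilon_i/(4\alpha)$ for all $i$, then $w$ is the unique solution of (2) for some least-squares losses satisfying Assumption 1.*
2. *If $-\langle u_i,q_i\rangle\ge\beta\|u_i\|\|q_i\|>0$ for all $i$, the losses can be taken of the form (10), with condition numbers at most $4/\beta^2$.*

*Proof.* It suffices to find strongly convex losses of the required form with $\nabla L_i(w_i)=-2\alpha q_i$.

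For part 1, fix $i$ and choose $\eta>0$ so small that $g=q_i+\eta u_i/\alpha$ satisfies $4\alpha\langle u_i,g\rangle<\varepsilon_i$. For $\theta>0$, the least-squares loss
$$L_i(v)=\big(\theta\langle g,w_i-v\rangle+\alpha/\theta\big)^2+\eta\|v-\overline w_i\|^2$$
has the required gradient. The infimum over $\theta$ of $L_i(\overline w_i)=(\theta\langle g,u_i\rangle+\alpha/\theta)^2$ is $4\alpha\max\{\langle g,u_i\rangle,0\}$. It is attained unless $\langle g,u_i\rangle=0$, and in that case $\varepsilon_i>0$. Thus some $\theta$ gives $L_i(\overline w_i)\le\varepsilon_i$.

For part 2, choose orthonormal coordinates in which $u_i$ and $-q_i$ are positive multiples of $(\cos\psi,\sin\psi,0,\dots)$ and $(\sin\psi,\cos\psi,0,\dots)$, where $0<\psi\le\pi/4$ and $\sin2\psi\ge\beta$. A positive multiple $H_i$ of $\operatorname{diag}(\tan\psi,\cot\psi,1,\dots,1)$ maps $u_i$ to $-\alpha q_i$. Its condition number is $\cot^2\psi\le4/\beta^2$. ∎

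### C. Lower Bound for Arbitrary Losses

Take $x$ from Lemma 1 with $p=1$. Set
$$w_i=(\tfrac34+x_i)e_1,\qquad L_i(v)=\min\{M\|v-w_i\|,\ \varepsilon_i+M\|v-\overline w_i\|\}.$$
Assumption 1 holds, $\|w_i\|\le1$, and $\mathrm{Dev}(w)=c_0\Phi/(K\lambda)$. It remains to show that $w$ is the unique solution for large $M$.

Let $z^S$ equal $\overline w$ on $S$ and $w$ elsewhere. The objective in (2) is the minimum over $S\subseteq\mathcal V$ of
$$G_S(v)=\sum_{i\in S}\varepsilon_i+M\sum_i\|v_i-z^S_i\|+\alpha\mathrm{TV}(v).$$
If $M>2\alpha\max_{S,i}\|(\mathbf Lz^S)_i\|$, each convex function $G_S$ has the unique minimizer $z^S$. So we need $G_S(z^S)>G_\emptyset(w)$ for all $S\ne\emptyset$.

An edge leaving $S$ contributes at most $\frac54A_{ij}$ to $F(S)$. It contributes at least $\frac9{64}A_{ij}$ to $\mathrm{TV}(z^S)$, because $\|\overline w_i-w_j\|\ge3/8$. An edge inside $S$ contributes twice as much to $F(S)$ as to $\mathrm{TV}(z^S)$. Therefore
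$$\frac{G_S(z^S)-G_\emptyset(w)}\alpha\ge\frac{F(S)}9-E(S),\tag{12}$$
where $E(S)$ is the part of $\mathrm{TV}(x)$ carried by edges that meet $S$. Also, (1) applied to the indicator of $S$ gives
$$|\partial S|\ge\tfrac\lambda2\min\{|S\cap\mathcal C|,|\mathcal C\setminus S|\}.$$

Suppose that $|S\cap\mathcal C|>|\mathcal C|/2$. Since $\sigma_i+b_i\le9\lambda/4$ on $\mathcal C$,
$$0<\Phi\le F(S\cup\mathcal C)\le F(S)+\tfrac94\lambda|\mathcal C\setminus S|\le6F(S).$$
Thus $E(S)\le\mathrm{TV}(x)\le12c_0F(S)$.

Otherwise $\emptyset\ne S\ne\mathcal V$, so $F(S)>0$ by connectivity, and
$$E(S)\le\sum_{i\in S\cap\mathcal C}\Gamma_i(x)+\|x\|_\infty^2|\partial S|\le36c_0F(S).$$
In both cases the right-hand side of (12) is positive. This proves the first part of (7).

### D. Lower Bound for Least Squares

Take $x$ from Lemma 1 with $p=2$. We will move the true parameters towards a common point until they lie near a sphere around it. The curvature of the sphere creates slack in the inequalities of Lemma 2 wherever neighboring directions differ. Varying the radius according to an electrical potential transfers this slack to $\mathcal C$, where we use it to separate the parameters.

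**Step 1: choice of the center.** For $o\in\{e_1,e_2\}$, define
$$t_i=\|\overline w_i-o\|\in[\tfrac34,\tfrac54],\qquad a_i=(\overline w_i-o)/t_i,\qquad \delta_{ij}=\|a_i-a_j\|,$$
$$s_i=\varepsilon_i/\alpha+\Gamma_i(a),\qquad Q(f)=\sum_is_if_i^2+\mathrm{TV}(f),\qquad \Psi=\min_{f=1\text{ on }\mathcal C}Q(f).$$
By clipping, this minimum is attained in $[0,1]^{\mathcal V}$. We claim that one of the two centers satisfies
$$\Psi\ge\Phi/8.\tag{13}$$

Use primes for the second center. Each $a_i$ makes an angle of at most $\arcsin(1/4)$ with $-o$. Hence $\delta_{ij}\le1/2$ and $|\langle a_i,a_i'\rangle|\le1/2$. If $P_i$ is the orthogonal projection onto $a_i^\perp$, it follows that $P_i+P_i'\succeq I/2$. Moreover, $P_i(\overline w_j-\overline w_i)=t_jP_i(a_j-a_i)$. Thus
$$\delta_{ij}^2+(\delta_{ij}')^2\ge\tfrac{16}{25}\cdot\tfrac12\|\overline w_i-\overline w_j\|^2,$$
and so $s_i+s_i'\ge\sigma_i/4$. Insert the pointwise minimum of the two minimizers into (4). Its TV is at most the sum of theirs, so $\Phi\le4(\Psi+\Psi')$. This proves the claim. Fix a center satisfying (13).

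**Step 2: the potential.** Put $\mu_i=2^{12}\big(\Gamma_i(x)+2\mathrm{TV}(x)/n\big)>0$. Let $h$ be the unique solution of the positive definite system
$$(\mathbf Lh)_i+s_ih_i=\mu_i(1-h_i),\qquad i\in\mathcal V.\tag{14}$$
Evaluating (14) at a minimum and a maximum of $h$ shows that $0<h_i\le1$. If $h_i=1$, then $s_i=0$ and $h=1$ at all neighbors of $i$. Connectivity would then give $s\equiv0$, contradicting (13). Hence $0<h_i<1$ for all $i$.

Multiplying (14) by $h_i$ and summing gives
$$Q(h)=\sum_i\mu_ih_i(1-h_i)\le2^{12}\mathrm{TV}(x)\le2^{-9}\Phi.$$
Let $\bar h$ be the average of $h$ on $\mathcal C$, and let $\tilde h=(h-\bar h)\mathbf 1_{\mathcal C}$. By (1), $\|\tilde h\|^2\le Q(h)/\lambda$.

Let $Q_0$ be $Q$ with the edges inside $\mathcal C$ omitted. On $\mathcal C$ we have $s_i+b_i\le\lambda+\frac54b_i\le\frac94\lambda$, so
$$Q_0(\tilde h)=\sum_{i\in\mathcal C}(s_i+b_i)\tilde h_i^2\le\tfrac94Q(h).$$
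The signal $h-\tilde h$ equals $\bar h$ on $\mathcal C$. The triangle inequality for $\sqrt{Q_0}$ therefore gives
$$\bar h\sqrt\Psi\le\sqrt{Q_0(h-\tilde h)}\le\tfrac52\sqrt{Q(h)}.$$
Together with (13) and Lemma 1, this yields
$$\frac{\sum_ix_i^2h_i}{\|x\|^2}\le\bar h+\frac{\|x\|_\infty}{\|x\|}\|\tilde h\|\le\big(\tfrac52\sqrt8+2\big)\sqrt{\frac{Q(h)}\Phi}<\frac12.\tag{15}$$

**Step 3: the parameters.** The vectors $a_i$ agree on $\mathcal C$. Let $\tau$ be a unit vector orthogonal to their common value. Define
$$\varphi_i=x_i(1-h_i),\qquad \rho_i=\frac14+\frac{4h_i-h_i^2}{128},\qquad \ell_i=t_i-\rho_i\in[\tfrac14,1],$$
$$m_i=a_i\cos\varphi_i+\tau\sin\varphi_i,\qquad w_i=\overline w_i-\ell_im_i.$$
Each $m_i$ is a unit vector, since $\varphi_i=0$ outside $\mathcal C$.

The point $\overline w_i-\ell_ia_i=(1-\rho_i/t_i)o+(\rho_i/t_i)\overline w_i$ has norm at most $17/20$, because $1/5\le\rho_i/t_i\le1$. Its distance from $w_i$ is at most $|\varphi_i|\le2^{-10}$. Thus $\|w_i\|\le1$ at every node.

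Since $x$ sums to zero on $\mathcal C$, Cauchy–Schwarz and (15) give
$$\|x\|\sqrt{\mathrm{Dev}(w)}\ge-\sum_ix_i\langle\tau,w_i\rangle=\sum_ix_i\ell_i\sin\varphi_i\ge\frac18\sum_ix_i^2(1-h_i)\ge\frac{\|x\|^2}{16}.$$
Hence $\mathrm{Dev}(w)\ge2^{-30}\Phi/(K\lambda)$.

**Step 4: the condition of Lemma 2.** Fix an ordered pair of adjacent nodes $i,j$. Write $\delta=\delta_{ij}$, $\zeta=|\varphi_i-\varphi_j|$ and $r_i=m_i-a_i$. Whether zero, one or both nodes lie in $\mathcal C$, we have $\|r_i-r_j\|\le\zeta$. Therefore $\|m_i-m_j\|\le\delta+\zeta$. Expanding the inner products of unit vectors gives
$$\langle m_i,w_i-w_j\rangle=\rho_i-\rho_j+\frac{t_j}2\delta^2-\frac{\ell_j}2\|m_i-m_j\|^2+\langle r_i,\overline w_i-\overline w_j\rangle.$$
The last term vanishes unless $i\in\mathcal C$ and $j\notin\mathcal C$. In that case $\|r_i\|\le\zeta$ and $|\langle r_i,a_i\rangle|\le\zeta^2/2$. Since $\overline w_i-\overline w_j=(t_i-t_j)a_i+t_j(a_i-a_j)$, the term is at least $-\zeta^2/4-5\delta\zeta/4$. Using $t_j-\ell_j\ge1/4$ and $\ell_j\le1$, we obtain in all cases
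$$\langle m_i,w_i-w_j\rangle\ge\rho_i-\rho_j+\frac{\delta^2}8-\frac94\delta\zeta-\frac34\zeta^2\ge\rho_i-\rho_j+\frac{\delta^2}{16}-21\zeta^2.$$
Multiplying by $A_{ij}$ and summing over $j$ gives
$$\langle m_i,q_i\rangle\ge(\mathbf L\rho)_i+\tfrac1{16}\Gamma_i(a)-21\Gamma_i(\varphi).\tag{16}$$

The identity $(\mathbf L(h^2))_i=2h_i(\mathbf Lh)_i-\Gamma_i(h)$ and (14) imply
$$128(\mathbf L\rho)_i=(4-2h_i)(\mathbf Lh)_i+\Gamma_i(h)\ge2\mu_i(1-h_i)+\Gamma_i(h)-4s_i.$$
From $\varphi_i-\varphi_j=(1-h_i)(x_i-x_j)-x_j(h_i-h_j)$ we also have
$$2^{12}\Gamma_i(\varphi)\le2^{13}(1-h_i)\Gamma_i(x)+2^{15}c_0\Gamma_i(h)<2\mu_i(1-h_i)+\Gamma_i(h).$$
Thus $(\mathbf L\rho)_i>32\Gamma_i(\varphi)-s_i/32$. Substituting into (16),
$$\langle m_i,q_i\rangle>\tfrac1{32}\Gamma_i(a)+11\Gamma_i(\varphi)-\frac{\varepsilon_i}{32\alpha}.\tag{17}$$
Since $u_i=-\ell_im_i$ with $0<\ell_i\le1$, this gives $\langle u_i,q_i\rangle<\varepsilon_i/(4\alpha)$. By Lemma 2, $w$ is the unique solution of a least-squares instance. This proves the second part of (7). ∎

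## V. Proof of Theorem 2

Let $\Theta$ be the bracket in (9). Every signal $w$ satisfies
$$\sum_i\langle u_i,q_i\rangle=\mathrm{TV}(w-\overline w/2)-\mathrm{TV}(\overline w)/4.\tag{18}$$
If $w$ solves a least-squares instance, then $\alpha q_i=X_i^T(y_i-X_iw_i)$. Hence
$$\alpha\langle u_i,q_i\rangle=\langle X_iu_i,\ y_i-X_i\overline w_i\rangle-\|X_iu_i\|^2\le\varepsilon_i/4.$$
By (18), $\mathrm{TV}(w-\overline w/2)\le\Theta/4$. Since $\overline w$ is constant on $\mathcal C$, applying the definition of $\lambda_*$ to each coordinate gives $\mathrm{Dev}(w)\le\Theta/(4\lambda_*)$.

For the converse, assume $\Theta>0$. After a translation, all $\overline w_i$ are orthogonal to a unit vector $\nu$. Choose a unit vector $\tau\perp\nu$ and any scalar signal $x$ with $\mathrm{TV}(x)<\Theta/4$. Put
$$z_i=\overline w_i/2+x_i\tau,\qquad \pi_i=\langle z_i-\overline w_i,(\mathbf Lz)_i\rangle.$$
By (18), $\sum_i\pi_i<\sum_i\varepsilon_i/(4\alpha)$. On a connected graph, the range of $\mathbf L$ consists of all signals with sum zero. So there is $g\in\mathbb R^{\mathcal V}$ with $\pi_i+(\mathbf Lg)_i<\varepsilon_i/(4\alpha)$ for every $i$.

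Set $w_i=z_i+(M+g_i/M)\nu$. For large $M$,
$$\langle u_i,q_i\rangle=\pi_i+(1+g_i/M^2)(\mathbf Lg)_i<\varepsilon_i/(4\alpha)$$
at all nodes, so Lemma 2 applies. Finally, $\mathrm{Dev}(w)\ge\mathrm{Dev}(x)$, and $\mathrm{Dev}(x)$ can be taken arbitrarily close to $\Theta/(4\lambda_*)$. ∎

## VI. Proof of Theorem 3

Here $\lambda=k$, $|\partial\mathcal C|=2D$ and $B=1$, so Assumption 2(a) holds. The mismatch is $8D$ at each hub and zero elsewhere.

**The conductance.** In (4), we may give all nodes of a clique the value at its hub. By clipping, the restriction to $[0,1]$ can be dropped. Thus $\Phi_2(R)$ is the minimum of $f^T(8D\,I+R^2\mathbf L_{\rm torus})f$ subject to $f_0=1$. This is the reciprocal of a diagonal entry of the inverse matrix. In the Fourier basis,
$$\frac1{\Phi_2(R)}=\frac1{N^D}\sum_{\omega\in\frac{2\pi}N\{0,\dots,N-1\}^D}\frac1{8D+4R^2\sum_{l=1}^D\sin^2(\omega_l/2)}.$$
As $N\to\infty$, this Riemann sum converges to an integral comparable to $\int_0^1r^{D-1}(1+R^2r^2)^{-1}\,dr$. For $R\ge4$ and $N$ large enough in terms of $R$ and $D$, it follows that
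$$\Phi_2(R)\asymp\begin{cases}R,&D=1,\\ R^2/\log R,&D=2,\\ R^2,&D\ge3.\end{cases}\tag{19}$$

**Upper bound.** We use a standard maximum principle argument. Let $w$ solve (2) with losses (10), and let $i$ maximize $\|w_i\|$. Then $\langle w_i,q_i\rangle\ge0$. Since $H_iu_i=-\alpha q_i$, we get $w_i^TH_iw_i\le w_i^TH_i\overline w_i$. Cauchy–Schwarz gives $w_i^TH_iw_i\le\overline w_i^TH_i\overline w_i$, so $\|w_i\|\le\sqrt\kappa$. Theorem 1 now yields $U(\kappa)\le8\Phi_2(\sqrt\kappa)/k$.

**Lower bound.** Apply Section IV-D with $R=\sqrt\kappa/200$. After the rescaling, which preserves condition numbers, the true parameters are $\pm Be_1$ with $B=1/R$, and $\Phi=B^2\Phi_2(R)$. We make two specific choices.

First, take the center $o=e_2$. Then
$$\delta_{ij}=\frac{\|\overline w_i-\overline w_j\|}{\sqrt{1+B^2}}\ge\frac{\|\overline w_i-\overline w_j\|}2.$$
Thus $s_i\ge\sigma_i/4$, so (13) holds. Also, every nonzero $\delta_{ij}$ is at least $B$.

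Second, in Lemma 1 take the eigenvector with entries $\pm\xi$ at two non-hub nodes of $\mathcal C$ and zeros elsewhere. Here $2\xi^2=c_0B^2\Phi_2(R)/k$. By symmetry, $h$ has the same value at these two nodes, and by (15) this value is below $1/2$. Every nonzero $|\varphi_i-\varphi_j|$ is therefore at least $\xi/2$. By (19), $\xi/2\ge B$ for large $\kappa$.

In the notation of Step 4, the component of $w_i-w_j$ orthogonal to $m_i$ has norm at most
$$\|\overline w_i-\overline w_j\|+\|m_i-m_j\|\le3\delta+\zeta\le(3\delta^2+\zeta^2)/B.$$
By (17), $\langle m_i,q_i\rangle>0$, and the component of $q_i$ orthogonal to $m_i$ has norm at most $96\langle m_i,q_i\rangle/B$. Hence part 2 of Lemma 2 applies with $\beta=B/97$. The resulting condition numbers are at most $(194R)^2\le\kappa$.

Undoing the rescaling, we have shown that
$$2^{-30}\,\Phi_2(\sqrt\kappa/200)\le k\,U(\kappa)\le8\,\Phi_2(\sqrt\kappa).$$
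The theorem follows from (19). ∎
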